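\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Latency Cost of Separate Cache-Channel Coding over Symmetric Fading Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-adaptive coded caching uses the caches inside the channel decoder, and thereby halves the decoding latency of a baseline that separates caching from channel coding. We ask how much of this gain survives against the best channel code. We consider $K$ receivers with i.i.d. Rayleigh block fading, long blocks, known states, an expected power constraint in each block, and the standard placement and XOR messages with parameter $t\geq1$. For files that take $B$ blocks to deliver at the ergodic rate, the state-adaptive scheme has a mean delay per bit of $B/2+O(1)$ blocks. Among all channel codes for the XOR messages whose decoding schedule is determined by the states, the least delay is shown to be $B/2+\Theta(B^{(K-t-1)/(3(K-t)-1)})$ for $t\leq K-2$, and $B/2+\Theta(\log B)$ for $t=K-1$. Separation thus loses nothing in the decoding latency factor, but it loses an unbounded number of blocks. The result extends to Nakagami fading with shape parameter at least one.
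\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, every group of $t+1$ receivers is served by one XOR message. Over a noisy channel, these messages can be handed to a multicast channel code whose decoders never look at the caches. This \emph{separate} architecture is studied for general networks in \cite{NMA} and for fading channels in \cite{DGPK}. In a fading channel, however, the members of a group collect information at different speeds. Saeedi Bidokhti, Wigger, Yener, and El Gamal \cite{SWYE} deal with this by a joint scheme, \emph{state-adaptive coded caching}, which builds on Tuncel coding \cite{Tuncel}. They measure the mean time at which a bit is decoded, as a fraction of the delivery time. This \emph{decoding latency factor} is $1/2$ for their scheme. Of their two separate baselines, one has a lower rate and the other has latency factor $1$.

That comparison involves two particular channel codes. Here we ask what joint coding gains over the \emph{best} channel code for the XOR messages. Multicast delay has been studied for erasure channels with feedback, both when the order of the bits is irrelevant \cite{DFK} and when it matters \cite{SSM}. For fading channels, \cite{GE} gives the delay of several scheduling schemes as the number of receivers grows. We know of no earlier converse that separates joint coding from all such channel codes in latency.

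We take the Gaussian model of \cite{SWYE}, with the power constraint imposed in each block, and allow Nakagami fading with shape $a\geq1$. Rayleigh fading is the case $a=1$. For $1\le t\le K-1$, let
\begin{equation}\label{eq:Gamma}
d:=a(K-t),\qquad
\Gamma(B):=\begin{cases}\ln B,& d=1,\\ B^{\frac{d-1}{3d-1}},& d>1.\end{cases}
\end{equation}
We show that the least mean delay of a separate scheme with a state-determined decoding schedule is $B/2+\Theta(\Gamma(B))$ blocks. The state-adaptive scheme attains $B/2+O(1)$.

The exponent has the following informal explanation. Within $\ell$ blocks, the amounts of information collected by the members of a group drift apart by about $\sqrt\ell$. The transmitter can cancel this drift by power control, at a constant loss per window and a total loss of $B/\ell$. It can also let a receiver postpone the decoding of some blocks, and this is cheap if the receiver was in a deep fade in those blocks. About $\sqrt\ell$ blocks of a window have a weakest scheduled gain below $\ell^{-1/(2d)}$, so only $\ell^{(1-1/d)/2}$ units of information need to wait. Equating the two costs gives the exponent in \eqref{eq:Gamma}. For $d=1$, each dyadic time scale costs a constant, which gives the logarithm.

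Section~\ref{sec:scheme} turns this into a scheme. Section~\ref{sec:converse} proves the matching lower bound, which holds even if all states are known in advance. The scheme borrows Tuncel coding as used in \cite{SWYE}, queues of overheard bits as in \cite{GGT}, and the small power perturbations of Berry and Gallager \cite{BG}. The converse uses submodularity in the spirit of \cite{Tian,SLC}, together with the I-MMSE relation \cite{GSV}.

\section{Problem Definition}\label{sec:model}
In coherence block $i$, the transmitter sends $X_i\in\mathbb C^T$. Receiver $k\in\{1,\ldots,K\}$ observes $\sqrt{g_{k,i}}X_i$ in white complex Gaussian noise of unit variance. The gains $g_{k,i}$ are i.i.d. Gamma variables with mean $1$ and shape $a\geq1$, and all terminals learn them at the start of block $i$. We require $\E\|X_i\|^2\leq TP$ for every $i$, where the expectation is over gains and messages. Power can thus be moved between states but not from late blocks to early ones.

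Fix $t\in\{1,\ldots,K-1\}$ and put $m:=t+1$. A \emph{group} is a set $S$ of $m$ receivers. There are $J:=m\binom Km$ pairs $(k,S)$ with $k\in S$. Order the gains of block $i$ as $g_{(1),i}>\cdots>g_{(K),i}>g_{(K+1),i}:=0$, and let $G_i$ be the group of the $m$ strongest receivers. Define
\begin{equation}\label{eq:phi}
\phi_i:=\max_{p\geq0}\Big[\sum_{j=1}^m\ln(1+g_{(j),i}\,p)-\lambda p\Big].
\end{equation}
The maximizer $p_i^*\leq m/\lambda$ is the waterfilling power of \cite{SWYE}, with $\lambda>0$ chosen so that $\E p_i^*=P$. For $k\in S$, let
\[
C^*_{k,S,i}:=\ln(1+g_{k,i}p_i^*)\,\one\{G_i=S\},\qquad r:=\E C^*_{k,S,i}.
\]
Then $Jr=\E\phi_i+\lambda P$, and the file rate of state-adaptive coded caching is $R_t=\binom Ktr$.

All sizes and information quantities are measured in units of $T$ nats. Files have size $BR_t$, so that delivery at rate $R_t$ takes $B$ blocks. As in \cite{MN}, each file is split into $\binom Kt$ subfiles of size $Br$, one cached at each set of $t$ receivers. The message $W_S$ is the XOR, over $k\in S$, of the subfile that $k$ demands and that is cached at $S\setminus\{k\}$. Every bit of $W_S$ gives each member of $S$ one new bit of its file. For distinct demands, the messages $W_S$ are independent and uniform.

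\begin{definition}\label{def:sep}
A \emph{separate scheme} is a channel code for independent uniform messages $W_S$ of size $Br$. The input $X_i$ is a function of the messages and of the gains so far. After block $b\in\{1,\ldots,2B\}$, receiver $k\in S$ has estimated a set $D_{k,S}(b)$ of bits of $W_S$ from its outputs and the gains so far. These sets increase with $b$, start from $D_{k,S}(0)=\emptyset$, and are determined by the gains so far. An error occurs if any estimate is wrong.
\end{definition}

The code may mix messages, superpose them, and span any number of blocks. As in \cite{SWYE}, bits may be decoded in any order. With $N_{k,S}(b):=|D_{k,S}(b)|$, the mean delay per bit, in blocks, is
\begin{equation}\label{eq:L}
L:=\frac1{JBr}\sum_{(k,S)}\ \sum_{b=0}^{2B-1}\E\big[Br-N_{k,S}(b)\big].
\end{equation}
A bit that is never decoded is charged $2B$. This cap only keeps the codes finite: the converse uses the first $B$ blocks alone, and our scheme finishes within $B+o(B)$ blocks with probability tending to one.

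\begin{definition}
$L_{\rm sep}(B)$ is the infimum of $\liminf_{T\to\infty}L$ over all sequences of separate schemes whose error probability vanishes as $T\to\infty$.
\end{definition}

The decoding latency factor is $\bar\rho=\lim_{B\to\infty}L/B$. Throughout, $B$ is sufficiently large, and the constants in $O(\cdot)$, $\Theta(\cdot)$, and $\lesssim$ depend only on $K,t,a,P$.

We use two classical facts on sums $\Sigma_b$ of $b$ i.i.d. copies of a variable $\xi$, with $\Sigma_0=0$. If $\E\xi<0$, Kingman's bound \cite{Kingman} states that
\begin{equation}\label{eq:kingman}
\E\sup_{b\geq0}\Sigma_b\leq \frac{\operatorname{Var}\xi}{2|\E\xi|}.
\end{equation}
If $\xi\geq0$ and $\E\xi>0$, Lorden's bound \cite{Lorden} gives $\sum_{b\geq0}\Pr[\Sigma_b\leq x]\leq x/\E\xi+\E\xi^2/(\E\xi)^2$. Integrating over $x\in[0,u]$,
\begin{equation}\label{eq:lorden}
\sum_{b\geq0}\E(u-\Sigma_b)^+\leq\frac{u^2}{2\E\xi}+u\,\frac{\E\xi^2}{(\E\xi)^2}.
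\end{equation}

\section{Deep-Fade Coded Caching}\label{sec:scheme}
The placement and the XOR messages are those of Section~\ref{sec:model}. Block $i$ is used only for $W_{G_i}$. We therefore fix one group $S$, drop it from the notation, and let $j,k$ range over $S$. Since each message is coded on its own, the scheme also works for repeated demands. Put
\[
\tau:=B^{d/(3d-1)},\qquad\text{so that}\qquad B/\tau^2\leq\Gamma(B).
\]

\noindent\underline{\textit{Power Control:}}
Given powers $p_i$, define
\[
C_{k,i}:=\ln(1+g_{k,i}p_i)\one\{G_i=S\},\qquad I_k(b):=\sum_{i\leq b}C_{k,i}.
\]
Let $\bar I(b)$ be the average of $I_k(b)$ over $k$. Let $v_b:=(I_k(b)-\bar I(b))_{k\in S}$ be the imbalance, and let $\hat v_b:=v_b/\|v_b\|$, with $\hat v_b=0$ if $v_b=0$. The event $\Omega_i:=\{G_i=S,\ p_i^*\geq m/(2\lambda)\}$ has positive probability. When $G_i=S$, use the power
\[
p_i:=p_i^*-\frac{\langle\hat v_{i-1},q_i\rangle}{\tau},\qquad
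q_{k,i}:=\frac{g_{k,i}}{1+g_{k,i}p_i^*}\one\{\Omega_i\}.
\]
Optimality in \eqref{eq:phi} gives $\sum_kq_{k,i}=\lambda\one\{\Omega_i\}$. Hence $|p_i-p_i^*|\leq\lambda/\tau$, $p_i\geq0$, and
\begin{equation}\label{eq:taylor}
C_{k,i}=C^*_{k,i}+q_{k,i}(p_i-p_i^*)+O(\tau^{-2}).
\end{equation}
The coordinates of $q_i$ are exchangeable. For every unit vector $\hat v$ whose coordinates sum to zero, and for $j\neq k$, we thus have
\[
\E\langle\hat v,q_i\rangle=0,\qquad \E\langle\hat v,q_i\rangle^2=\tfrac12\E(q_{k,i}-q_{j,i})^2=:c>0.
\]
The first identity shows that the power constraint is met, and that the increments of $\bar I$ have conditional mean $r+O(\tau^{-2})$ given the past. The second gives
\[
\E\|v_b\|^2\leq\E\|v_{b-1}\|^2-\frac c\tau\E\|v_{b-1}\|+O(1).
\]
Consequently, for $b\leq B$,
\begin{equation}\label{eq:moments}
|\E\bar I(b)-rb|\lesssim\frac B{\tau^2},\qquad
\E(\bar I(b)-rb)^2+\E\|v_b\|^2\lesssim B,\qquad
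\frac1B\sum_{i<B}\E\|v_i\|\lesssim\tau.
\end{equation}

\noindent\underline{\textit{Types of Blocks:}}
Call block $i$ a \emph{$k$-fade block} if $G_i=S$, $g_{k,i}\leq\epsilon_0$, and the other $t$ gains in $S$ lie in $[2\lambda,2\lambda+\epsilon_0]$. Its \emph{class} is the integer $s\geq0$ with $2^{-s-1}\epsilon_0<g_{k,i}\leq2^{-s}\epsilon_0$. Blocks with $G_i=S$ that are not fade blocks are \emph{ordinary}.

As $\epsilon_0\to0$, in a $k$-fade block we have $C^*_{k,i}\to0$ and $C^*_{j,i}\to\ln(2t)$ for $j\neq k$, uniformly. Fix $F$ with $F<\ln(2t)<F+F/(2m)$. For a small constant $\epsilon_0$, every $k$-fade block then satisfies
\begin{equation}\label{eq:fade}
C_{k,i}\leq\frac F{2m},\qquad F\leq C_{j,i}\leq F+\frac F{2m}\quad(j\neq k),
\end{equation}
and the same holds for $C^*$. In particular, $\sum_{j\in S}(F-C^*_{j,i})\geq F/2$. Define
\[
\beta:=\E\big[(F-C^*_{k,i})\one\{i\text{ is a fade block}\}\big],\qquad
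\mu:=\E\big[C^*_{k,i}\one\{i\text{ is ordinary}\}\big].
\]
By symmetry these do not depend on $k$, and so $\beta>0$. Since $\beta\to0$ and $\mu\to r$ as $\epsilon_0\to0$, we may assume $\beta<\mu$.

Divide time into \emph{frames} of $\ell_0:=\lceil A\ln B\rceil$ blocks, where $A$ is a large constant. Put $\theta:=3(F+2\mu)\ell_0$.

\noindent\underline{\textit{Delivery Phase:}}
Each time segment of a block carries a codeword from an independent random codebook, indexed by the concatenation of several bit strings. A receiver that knows some of the strings decodes in the compatible subcodebook. A fraction $f$ of block $i$ gives receiver $k$ information $fC_{k,i}$ about the remaining strings, and the receiver decodes them once the information it has collected equals their size. The required rate back-off is made at the end of the analysis.

Extend $W_S$ by zeros to an infinite stream, and call its next unused bits \emph{fresh}. For each $k$, the transmitter keeps a queue of bits that all members of $S\setminus\{k\}$ already know. Each queue starts with dummy zeros of size $\theta$. Blocks $1,\ldots,B$ are used as follows.
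\begin{enumerate}
\item In a $k$-fade block, send $F$ fresh units together with $C_{j,i}-F$ units removed from queue $j$, for each $j\neq k$. Every $j\neq k$ decodes at once. The first $F-C_{k,i}$ of the fresh units form a \emph{lot}, which joins queue $k$ and inherits the class of the block. The other $C_{k,i}$ units are \emph{locked}. Receiver $k$ decodes them from its stored output as soon as it has received the whole lot.
\item At the start of a frame, take a \emph{batch} of $(\mu-\beta/2)\ell_0$ fresh units if the shortest queue has size at most $\theta$. Otherwise take an empty batch. In the ordinary blocks of the frame, send the batch together with bits removed from the queues of those receivers that have already decoded it. Such a receiver $k$ is served from its queue at its full rate $C_{k,i}$. The others know these queue bits and collect information about the batch at their full rates. A new segment starts whenever a receiver decodes the batch.
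\item Each queue serves the lowest class first, in order of arrival within a class, and serves dummy bits last.
\end{enumerate}
If a queue runs empty, or a batch is not decoded by all members within its frame, the transmitter stops serving $S$ until the end of block $B$. The quantities $p_i$ and $C_{k,i}$ depend only on the gains and remain defined.

After block $B$, each block with $G_i=S$ is split equally among the members of $S$. Each of them is sent its missing bits of $W_S$ at power $p_i^*$.

\textit{Performance Analysis:}
Let $\nu:=\min\{\beta,\mu-\beta\}/5$. Let $\mathcal E$ be the event that, for every $k$ and in every frame that meets $\{1,\ldots,B\}$,
\[
\Big|\sum_{i\text{ ordinary}}C_{k,i}-\mu\ell_0\Big|\leq\nu\ell_0,\qquad
\Big|\sum_{i\text{ fade}}(F-C_{k,i})-\beta\ell_0\Big|\leq\nu\ell_0.
\]
By \eqref{eq:taylor} and the Chernoff bound, $\Pr[\mathcal E^c]\leq B^{-3}$ for large $A$. All pathwise statements below are made on $\mathcal E$.

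\emph{Step 1: Queue sizes.} Let $Q_k(b)$ be the size of queue $k$ after block $b$. Every batch is decoded within its frame, because $\nu<\beta/2$. Over a frame with a nonempty batch, every queue grows by at least $(\beta/2-2\nu)\ell_0>0$. Over a frame with an empty batch, every queue shrinks by at least $(\mu-\beta-2\nu)\ell_0>0$. Within a frame, a queue moves by at most $\theta/3$ from its initial size. By induction, $\min_kQ_k$ lies in $[2\theta/3,4\theta/3]$ at frame boundaries and in $[\theta/3,5\theta/3]$ at all times. The transmitter therefore never stops.

Let $M(b)$ be the amount of fresh bits used by time $b$. Let $x_k(b)\in[0,\mu\ell_0]$ be the information that $k$ still needs for the current batch. Rules 1 and 2 preserve the identity
\begin{equation}\label{eq:balance}
Q_k(b)+x_k(b)=\theta+M(b)-I_k(b).
\end{equation}
Since $\min_kQ_k(b)=O(\ell_0)$, it follows that
\begin{equation}\label{eq:Q}
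M(b)=\max_jI_j(b)+O(\ell_0),\qquad Q_k(b)=\max_jI_j(b)-I_k(b)+O(\ell_0).
\end{equation}

\emph{Step 2: Locked bits.} Let $\Xi_k(b)$ be the amount locked at receiver $k$. Let $Q_k^{(s)}(b)$ be the content of queue $k$ in classes $0,\ldots,s$. A full lot has size at least $F/2$, and at most one lot per class is partly served. A lot of class $s$ locks $C_{k,i}\leq g_{k,i}p_i\lesssim2^{-s}$ units. Hence
\begin{equation}\label{eq:locked}
\Xi_k(b)\lesssim\sum_{s\geq0}2^{-s}\big(1+Q_k^{(s)}(b)\big).
\end{equation}

Fix $s$, and let $\chi_i$ indicate that $i$ is a $k$-fade block of class above $s$. This requires that $k$ and the $K-m$ receivers outside $S$ have gains at most $2^{-s-1}\epsilon_0$, with $k$ the strongest of them. These are $K-t$ gains, so $\E\chi_i=\Theta(2^{-sd})$.

Let $b'\leq b$ be the last block in which queue $k$ served dummy bits or a class above $s$, with $b'=0$ if there is none. No lot joins a queue in a block in which that queue is served, so $Q_k^{(s)}(b')=0$. After $b'$, the rest of the queue only grows. By \eqref{eq:Q},
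\begin{align*}
Q_k^{(s)}(b)&\leq Q_k(b)-Q_k(b')-\frac F2\sum_{b'<i\leq b}\chi_i\\
&\leq O(\ell_0)+\sum_j\ \max_{0\leq b''\leq b}\ \sum_{b''<i\leq b}\Big(C^*_{j,i}-C^*_{k,i}-\frac F2\chi_i+\frac{A'}\tau\Big),
\end{align*}
where the constant $A'$ comes from \eqref{eq:taylor}. The summands are i.i.d. with bounded variance. If $2^{sd}\leq c'\tau$ for a small constant $c'$, their mean is $-\Theta(2^{-sd})$, and \eqref{eq:kingman} bounds the expected maximum by $O(2^{sd})$. For all other $s$, use $Q_k^{(s)}(b)\leq Q_k(b)\leq2\|v_b\|+O(\ell_0)$ and \eqref{eq:moments}. We obtain
\begin{equation}\label{eq:lockedavg}
\frac1B\sum_{b<B}\E[\Xi_k(b)\one_{\mathcal E}]\lesssim\ell_0+\sum_{s\geq0}2^{-s}\min\{2^{sd},\tau\}\lesssim\Gamma(B),
\end{equation}
since the last sum is $O(\ln\tau)$ for $d=1$ and $O(\tau^{1-1/d})$ for $d>1$.

\emph{Step 3: Delay.} A used bit that $k$ has not decoded is in the batch, in queue $k$, or locked. At most $(M(b)-Br)^+$ of the used units are padding. Thus \eqref{eq:balance} gives, for $b\leq B$,
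\begin{equation}\label{eq:missing}
Br-N_{k,S}(b)\leq Br-I_k(b)+\Xi_k(b)+(M(b)-Br)^++O(\ell_0).
\end{equation}
Put $w_b:=|\bar I(b)-rb|+\|v_b\|+\ell_0$, so that $\E w_b^2\lesssim B$. By \eqref{eq:Q}, $M(b)-Br\leq O(w_b)-r(B-b)$. Since $(x-y)^+\leq x^2/(4y)$ for $y>0$, the padding term has expectation $O(B/(B-b))$ for $b<B$.

Average \eqref{eq:missing} over $k$, sum over $b<B$, and use \eqref{eq:moments} and \eqref{eq:lockedavg}. The event $\mathcal E^c$ changes the result by $O(1)$, by the Cauchy--Schwarz inequality. Therefore
\[
\frac1m\sum_k\sum_{b<B}\E[Br-N_{k,S}(b)]\leq\frac{rB(B+1)}2+O(B\,\Gamma(B)).
\]
By \eqref{eq:Q}, \eqref{eq:locked}, and \eqref{eq:missing}, the amount missing at time $B$ is $O(w_B)$ on $\mathcal E$. It is at most $Br$ otherwise, so its second moment is $O(B)$. By \eqref{eq:lorden}, the times $b\geq B$ add only $O(B)$ to the sum above. Delivering the missing bits takes $O(\sqrt B)$ blocks on average.

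\emph{Step 4: Error probability.} Run the schedule for a nominal message size $Br/(1-B^{-2})=Br+O(1/B)$, which changes none of the estimates. Shrink every string by the factor $1-B^{-2}$ and round its endpoints to whole bits. For almost every gain sequence, there are finitely many decoding steps, each at a rate strictly below the collected mutual information. With independent codewords drawn uniformly from the power spheres, their error probabilities vanish as $T\to\infty$. Dominated convergence gives the same after averaging over the gains, so good deterministic codebooks exist.

We have proved the following.
\begin{theorem}\label{thm:ach}
In the model of Section~\ref{sec:model}, $L_{\rm sep}(B)\leq B/2+O(\Gamma(B))$. In particular, a separate scheme achieves the rate $R_t$ with decoding latency factor $\bar\rho=1/2$.
\end{theorem}

\section{A Lower Bound for All Separate Schemes}\label{sec:converse}
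The proof follows the shortfall of the decoded amount from an upper bound on it. If the shortfall is small, each receiver's progress on $W_S$ must track its own random channel (Lemma~\ref{lem:track}). Many bits are then decoded at quite different times by different members of $S$. The number of such bits is in turn limited by the shortfall and the supply of deep fades (Lemma~\ref{lem:straddle}).

\subsection{Preliminaries}
Fix a separate scheme. All information quantities in this section are evaluated for a fixed realization of all gains, and $\E$ averages over the gains. Let $W$ be the set of all message bits, and let $p_i$ be the power of $X_i$ averaged over $W$. Put $D_k(b):=\bigcup_{S\ni k}D_{k,S}(b)$. Let $U(b)$ be the set of bits decoded by at least one receiver by time $b$. Let $V(b)$ be the set of bits decoded by all $m$ members of their group.

Let $Y_i(\gamma)$ be the path $(uX_i+\mathsf N_i(u))_{0\leq u\leq\gamma}$, where the $\mathsf N_i$ are independent standard Brownian motions in $\mathbb C^T$. It is equivalent to a channel output at gain $\gamma$. Define
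\[
Y_{(j),i}:=Y_i(g_{(j),i}),\qquad Z_i:=Y_{(m+1),i},\qquad Y_{k,i}:=Y_i(\max\{g_{k,i},g_{(m+1),i}\}).
\]
Let $Y_{S,i}$ equal $Y_{(m),i}$ if $G_i=S$, and $Z_i$ otherwise. A superscript $b$ denotes blocks $1,\ldots,b$. Each receiver's error probability depends only on its marginal channel. By Fano's inequality, $H(D_k(b)|Y_k^b)\leq\eta$ for all $k$ and $b$, where $\eta$ depends on the gains and $\E\eta\to0$ as $T\to\infty$.

We use two properties.
\begin{itemize}
\item[(P1)] Message bits and disjoint path increments are conditionally independent given $W$. Hence $I(W;E)$ is submodular in the collection $E$ of bits and increments. In particular, conditioning on more of them cannot increase $I(W;\cdot\,|\,\cdot)$.
\item[(P2)] Let $E$ consist of message bits and observations from blocks other than $i$. By \cite{GSV}, the derivative of $\iota(\gamma):=I(W;Y_i(\gamma)|E)$ is the minimum mean-square error per symbol in estimating $X_i$ from $(Y_i(\gamma),E)$. Hence $\iota$ is nondecreasing and concave, $\iota(0)=0$, and $\iota'(\gamma)\leq p_i/(1+\gamma p_i)$.
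\end{itemize}

Put $c_{0,i}:=\ln(1+g_{(m+1),i}p_i)$ and $c_{k,i}:=(\ln(1+g_{k,i}p_i)-c_{0,i})^+$. Define $\pi_i\geq0$ by
\begin{equation}\label{eq:pi}
mc_{0,i}+\sum_{k=1}^Kc_{k,i}=\sum_{j=1}^m\ln(1+g_{(j),i}p_i)=\phi_i+\lambda p_i-\pi_i.
\end{equation}
Let $z_j:=\ln\frac{1+g_{(j),i}p_i}{1+g_{(j),i}p_i^*}$ and $\sigma_i:=|z_1|=\max_j|z_j|$. The optimality condition for $p_i^*$ gives $\lambda(p_i-p_i^*)\geq\sum_{j\leq m}(e^{z_j}-1)$. So $\pi_i\geq e^{z_1}-1-z_1\geq\sigma_i^2/(2+\sigma_i)$, and
\begin{equation}\label{eq:sigma}
\sigma_i\leq\pi_i+\sqrt{2\pi_i}.
\end{equation}

Let $\hat C_i:=\ln(1+g_{(1),i}p_i^*)$. In (P2) we always have $\iota(g_{(1),i})\leq\hat C_i+\sigma_i$. Moreover, for all $\epsilon>0$,
\begin{align}
\E\big[\hat C_i\one\{g_{(m),i}-g_{(m+1),i}\leq\epsilon g_{(1),i}\}\big]&\lesssim\epsilon,\label{eq:tie}\\
\E\big[\hat C_i\one\{g_{(m),i}\leq\epsilon g_{(1),i}\}\big]&\lesssim\epsilon^d.\label{eq:deep}
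\end{align}
Indeed, $\hat C_i\lesssim\sum_kg_{k,i}$. This sum is independent of the normalized gain vector, whose density on the simplex is bounded and proportional to $\prod_ku_k^{a-1}$. The first event confines that vector to finitely many strips of width $O(\epsilon)$. The second forces $K-t$ of its coordinates to be at most $\epsilon$.

Define the \emph{shortfall} and its average by
\[
\Lambda(b):=\sum_{i\leq b}(\phi_i+\lambda p_i)-\sum_k|D_k(b)|+(K+1)\eta,\qquad
\Delta:=1+\frac1B\sum_{b=0}^B\E\Lambda(b).
\]
Since $\E[\phi_i+\lambda p_i]\leq Jr$, the terms $b\leq B$ of \eqref{eq:L} give
\begin{equation}\label{eq:LDelta}
L\geq\frac{B+1}2+\frac{\Delta-1}{Jr}-O(\E\eta).
\end{equation}
It suffices to show that $\Delta\gtrsim\Gamma(B)$. We may therefore assume $\Delta\leq\Gamma(B)$.

\subsection{Consequences of a Small Shortfall}
\begin{lemma}\label{lem:slack}
For every $b$ and every group $S$,
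\begin{align}
\eta+\sum_{i\leq b}\pi_i+\sum_k\Big[\sum_{i\leq b}c_{k,i}-I(W;Y_k^b|Z^b)\Big]&\leq\Lambda(b),\label{eq:a}\\
I(W;Y_{(1)}^b|U(b))+I(W;Y_{(m)}^b|V(b))&\lesssim\Lambda(b),\label{eq:b}\\
I(W;Y_S^b|Z^b,W_S)&\leq\Lambda(b),\label{eq:c}\\
I(W;Z^b)-\sum_{S'}I(W_{S'};Z^b)&\lesssim\Lambda(b).\label{eq:d}
\end{align}
Each bracket in \eqref{eq:a} is nonnegative.
\end{lemma}
\begin{IEEEproof}
The last statement follows from (P2) and the chain rule. Order the bits of $W$. For $D\subseteq W$, put
\[
x(D):=\sum_{w\in D}I(w;Z^b|\text{all bits of $W$ before }w).
\]
Then $x(W)=I(W;Z^b)\leq\sum_{i\leq b}c_{0,i}$. Since the bits are independent, $x(D)\geq I(D;Z^b)$. For $y=(y_i)_{i\leq b}$ with $y_i\geq g_{(m+1),i}$, write $Y(y):=(Y_i(y_i))_{i\leq b}$ and
\begin{align}
e(D,y)&:=I(W;Y(y)|D)-x(W\setminus D)\label{eq:e1}\\
&\phantom{:}=\big[x(D)-I(D;Z^b)\big]+I(W;Y(y)|Z^b,D).\label{eq:e2}
\end{align}
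The pairs $(D,y)$ form a lattice under inclusion and coordinatewise order. By (P1) and \eqref{eq:e1}, $e$ is submodular, since it differs from $I(W;D,Y(y))$ by a modular function. By \eqref{eq:e2}, it is nonnegative. Hence its value at a join or a meet of several pairs is at most the sum of its values at those pairs.

Let $y^{(k)}$ be the vector with $Y(y^{(k)})=Y_k^b$. Take any sets $E_k$ with $D_k(b)\subseteq E_k\subseteq\bigcup_{S\ni k}W_S$. Then
\[
|D_k(b)|-\eta\leq I(E_k;Y_k^b)=I(W;Y_k^b|Z^b)+x(E_k)-e(E_k,y^{(k)}).
\]
Summing over $k$ and using \eqref{eq:pi},
\begin{equation}\label{eq:master}
\Lambda(b)\geq\big(\text{left side of \eqref{eq:a}}\big)+\Big[m\,x(W)-\sum_kx(E_k)\Big]+\sum_ke(E_k,y^{(k)}).
\end{equation}
Each bit lies in at most $m$ of the sets $E_k$. So the bracket is nonnegative, and \eqref{eq:a} follows.

Take $E_k=D_k(b)$. The bracket is then at least $x(W\setminus V(b))$, which is at least $x(W\setminus U(b))$. The join of the $K$ pairs $(E_k,y^{(k)})$ is $(U(b),(g_{(1),i})_i)$. The join over all groups $S$ of their meets over $k\in S$ is $(V(b),(g_{(m),i})_i)$. Now \eqref{eq:e1} gives \eqref{eq:b}.

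Finally, take $E_k=\bigcup_{S\ni k}W_S$. The meet over $k\in S$ has bit set $W_S$ and observation $Y_S^b$. At this meet, both terms of \eqref{eq:e2} are at most $\Lambda(b)$. The second term gives \eqref{eq:c}. The first, summed over $S$, gives \eqref{eq:d}.
\end{IEEEproof}

Since $\Lambda\geq0$, we can fix an integer $n\in[B/2,B]$ with $\E\Lambda(n)\leq2\Delta$. By \eqref{eq:sigma}, \eqref{eq:a}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumsigma}
\sum_{i\leq n}\E\sigma_i\lesssim\sqrt{B\Delta}.
\end{equation}

\begin{lemma}\label{lem:track}
Fix a group $S$ and distinct $j,k\in S$, and let $\xi_i:=C^*_{k,S,i}-C^*_{j,S,i}$. There are random variables $\delta_i$ with $\sum_{i\leq n}\E|\delta_i|\lesssim\sqrt{B\Delta}$ such that, for all $b\leq n$,
\[
\Big|N_{k,S}(b)-N_{j,S}(b)-\sum_{i\leq b}(\xi_i+\delta_i)\Big|\lesssim\Lambda(b)+\Lambda(n).
\]
\end{lemma}
\begin{IEEEproof}
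For every receiver $k$, every group $S$, and $i\leq n$, put
\[
\psi_{k,S,i}:=I(W;Y_{k,i}|Y_k^{i-1},Z^n,W_S),\qquad \alpha_{k,S,i}:=c_{k,i}-\psi_{k,S,i}.
\]
Both are nonnegative by (P2). For $k\in S$, Fano's inequality, (P1), and (P2) give
\begin{align}
N_{k,S}(b)-\eta&\leq I(W_S;Z^b)+I(W;Y_k^b|Z^b)-I(W;Y_k^b|Z^b,W_S)\nonumber\\
&\leq I(W_S;Z^b)+\sum_{i\leq b}\alpha_{k,S,i}.\label{eq:upper}
\end{align}
We first show that \eqref{eq:upper} is nearly tight. Write
\[
\sum_{i\leq b}\alpha_{k,S,i}=\Big[\sum_{i\leq b}c_{k,i}-I(W;Y_k^b|Z^n)\Big]+I(W_S;Y_k^b,Z^n)-I(W_S;Z^n).
\]
The bracket is nondecreasing in $b$, so by \eqref{eq:a} it is at most $\Lambda(n)$. Independence of the messages gives $\sum_SI(W_S;Y_k^b,Z^n)\leq I(W;Y_k^b,Z^n)$. Summing over all groups and using \eqref{eq:d},
\begin{equation}\label{eq:sumalpha}
\sum_S\sum_{i\leq b}\alpha_{k,S,i}\leq I(W;Y_k^b|Z^n)+O(\Lambda(n))\leq\sum_{i\leq b}c_{k,i}+O(\Lambda(n)).
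\end{equation}
Also, $\sum_SI(W_S;Z^b)\leq\sum_{i\leq b}c_{0,i}$. By \eqref{eq:pi}, the right sides of \eqref{eq:upper}, summed over the $J$ pairs, total at most $\sum_{i\leq b}(\phi_i+\lambda p_i)+O(\Lambda(n))$. The $J$ nonnegative gaps in \eqref{eq:upper} thus sum to $O(\Lambda(b)+\Lambda(n))$.

The term $I(W_S;Z^b)$ is common to all members of $S$. Hence the claimed inequality holds with
\[
\delta_i:=\alpha_{k,S,i}-\alpha_{j,S,i}-\xi_i.
\]

It remains to bound $\delta_i$. The difference $\alpha_{k,S,i}-c_{k,i}\one\{G_i=S\}$ equals $-\psi_{k,G_i,i}$ if $G_i=S$, and is nonnegative otherwise. By \eqref{eq:sumalpha} with $b=n$,
\[
\sum_S\sum_{i\leq n}\big|\alpha_{k,S,i}-c_{k,i}\one\{G_i=S\}\big|\leq2\sum_{i\leq n}\psi_{k,G_i,i}+O(\Lambda(n)).
\]
Moreover, $|(c_{k,i}-c_{j,i})\one\{G_i=S\}-\xi_i|\leq2\sigma_i$. In view of \eqref{eq:sumsigma}, it suffices to prove $\sum_{i\leq n}\E\psi_{k,G_i,i}\lesssim\sqrt{B\Delta}$ for every $k$.

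If $k\notin G_i$, then $\psi_{k,G_i,i}=0$. Otherwise, apply (P2) with $E=(Y_k^{i-1},Z_{i+1},\ldots,Z_n,W_{G_i})$, so that $\psi_{k,G_i,i}=\iota(g_{k,i})-\iota(g_{(m+1),i})$. The observation $Y_{G_i}^{i-1}$ is part of $Y_k^{i-1}$. Hence (P1) gives
\[
\iota(g_{(m),i})-\iota(g_{(m+1),i})\leq\omega_i:=I(W;Y_{G_i,i}|Y_{G_i}^{i-1},Z^n,W_{G_i}).
\]
By the chain rule and \eqref{eq:c}, $\sum_{i\leq n}\omega_i\lesssim\Lambda(n)$. Concavity of $\iota$ now yields
\[
\psi_{k,G_i,i}\leq\frac{\omega_i}\epsilon+\hat C_i\one\{g_{(m),i}-g_{(m+1),i}\leq\epsilon g_{(1),i}\}+\sigma_i.
\]
Take $\epsilon=\sqrt{\Delta/B}$, and use \eqref{eq:tie} and \eqref{eq:sumsigma}.
\end{IEEEproof}

\subsection{Bits That Are Decoded at Different Times}
For integers $\ell\geq1$ and $1\le b\leq n$, let
\[
s_\ell(b):=\big|U(b)\setminus\big(U(b-\ell)\cup V(b)\big)\big|,
\]
where sets and observations with nonpositive time index are empty. This counts the bits that are first decoded in the window $(b-\ell,b]$ but have not reached their whole group at its end.

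\begin{lemma}\label{lem:straddle}
There are numbers $\bar u_1,\bar u_2,\ldots\geq0$ with $\sum_h\bar u_h\lesssim\Delta$ such that, for every $\ell\leq n$,
\[
\frac1B\sum_{b=1}^n\E s_\ell(b)\lesssim\Delta+\ell\sqrt{\Delta/B}+\sum_{h\leq\ell}\bar u_h^{\,d/(d+1)}.
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
u_i(b):=I(W;Y_{(m),i}|Y_{(m)}^{i-1},V(b)),\qquad \bar u_h:=\frac1B\sum_{b=h}^n\E u_{b-h+1}(b).
\]
By \eqref{eq:b}, $\sum_{i\leq b}u_i(b)\lesssim\Lambda(b)$. Hence $\sum_h\bar u_h\lesssim\Delta$.

The bits counted by $s_\ell(b)$ are independent of $U(b-\ell)\cup V(b)$, and their entropy given $Y_{(1)}^b$ is at most $K\eta$. By (P1),
\begin{align*}
s_\ell(b)&\leq K\eta+I(W;Y_{(1)}^b|U(b-\ell),V(b))\\
&\leq K\eta+I(W;Y_{(1)}^{b-\ell}|U(b-\ell))+\sum_{b-\ell<i\leq b}I(W;Y_{(1),i}|Y_{(m)}^{i-1},V(b)).
\end{align*}
By \eqref{eq:a} and \eqref{eq:b}, the first two terms average to $O(\Delta)$. By concavity in (P2), for any $\epsilon_h>0$ the summand with $i=b-h+1$ is at most
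\[
\frac{u_i(b)}{\epsilon_h}+\hat C_i\one\{g_{(m),i}\leq\epsilon_hg_{(1),i}\}+\sigma_i.
\]
By \eqref{eq:deep} and \eqref{eq:sumsigma}, its average is $O(\bar u_h/\epsilon_h+\epsilon_h^d+\sqrt{\Delta/B})$. Let $\epsilon_h\downarrow\bar u_h^{1/(d+1)}$ and sum over $h\leq\ell$.
\end{IEEEproof}

We now bound the same quantity from below. Take $S,j,k$ as in Lemma~\ref{lem:track}, put $\Phi(b):=N_{k,S}(b)-N_{j,S}(b)$, and let $\ell\leq B/4$. We claim that
\begin{equation}\label{eq:count}
\sum_{b=\ell}^n|\Phi(b)-\Phi(b-\ell)|\leq2\sum_{b=1}^ns_\ell(b).
\end{equation}
To see this, fix the residue of $b$ modulo $\ell$, so that the windows tile the time axis. A bit contributes to the left side only in a window in which exactly one of $j,k$ decodes it. There are at most two such windows. If there is one, the members of $S$ do not all decode the bit in the same window. The bit is then counted by $s_\ell$ in the window in which it is first decoded. This proves \eqref{eq:count}.

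The $\xi_i$ are i.i.d. with mean zero, positive variance, and finite fourth moment. Hence $\E|\xi_1+\cdots+\xi_\ell|\gtrsim\sqrt\ell$. The left side of \eqref{eq:count} has at least $B/4$ terms, and each $\delta_i$ enters at most $\ell$ of them. Combining \eqref{eq:count} with Lemmas~\ref{lem:track} and~\ref{lem:straddle},
\[
\sqrt\ell\lesssim\Delta+\ell\sqrt{\Delta/B}+\sum_{h\leq\ell}\bar u_h^{\,d/(d+1)}.
\]
For a sufficiently large constant $A_0\geq4$, it follows that
\begin{equation}\label{eq:key}
\sum_{h\leq\ell}\bar u_h^{\,d/(d+1)}\gtrsim\sqrt\ell\qquad\text{whenever}\qquad A_0\Delta^2\leq\ell\leq\frac B{A_0\Delta}.
\end{equation}
Since $\Delta\leq\Gamma(B)$ and $(d-1)/(3d-1)<1/3$, the ratio of the two endpoints is at least a fixed positive power of $B$.

Suppose $d>1$. By H\"older's inequality, the left side of \eqref{eq:key} is $O(\ell^{1/(d+1)}\Delta^{d/(d+1)})$. So $\Delta^d\gtrsim\ell^{(d-1)/2}$. Taking $\ell=\lfloor B/(A_0\Delta)\rfloor$ gives $\Delta^{3d-1}\gtrsim B^{d-1}$.

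Suppose $d=1$. Hardy's inequality states that $\sum_\ell(\ell^{-1}\sum_{h\leq\ell}x_h)^2\leq4\sum_hx_h^2$ for nonnegative $x_h$. Apply it with $x_h=\sqrt{\bar u_h}$. Then \eqref{eq:key} gives
\[
\Delta\gtrsim\sum_{A_0\Delta^2\leq\ell\leq B/(A_0\Delta)}\frac1\ell\gtrsim\ln B.
\]

In both cases $\Delta\gtrsim\Gamma(B)$. Together with \eqref{eq:LDelta} and Theorem~\ref{thm:ach}, this proves our main result.

\begin{theorem}\label{thm:main}
Fix $K\geq2$, $1\leq t\leq K-1$, $P>0$, and $a\geq1$, and let $d=a(K-t)$. In the model of Section~\ref{sec:model}, as $B\to\infty$,
\[
L_{\rm sep}(B)-\frac B2=\begin{cases}\Theta(\log B),&d=1,\\[2pt] \Theta\big(B^{\frac{d-1}{3d-1}}\big),&d>1.\end{cases}
\]
\end{theorem}

\begin{remark}
The lower bound conditions on all gains and never uses causality. Theorem~\ref{thm:main} therefore remains true if all terminals know the whole state sequence in advance.
\end{remark}

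\begin{remark}
The theorem gives the order of the excess delay and not its leading constant. It concerns the standard placement and XOR messages. Other placements, and decoding schedules that depend on the noise or on the message values, are outside Definition~\ref{def:sep}.
\end{remark}

\section{Comparison to Earlier Schemes}
We evaluate the three schemes of \cite{SWYE} on files of the same size $BR_t$. Table~\ref{tab} collects the results.

\subsection{State-Adaptive Coded Caching}
This scheme delivers $C^*_{k,S,i}$ units to receiver $k$ in block $i$, until the corresponding subfile is complete. In the limit of long blocks and vanishing back-off, $N_{k,S}(b)=\min\{Br,\sum_{i\leq b}C^*_{k,S,i}\}$. Jensen's inequality and \eqref{eq:lorden} give
\[
\frac{B+1}2\leq L\leq\frac B2+\frac{\E[(C^*_{k,S,i})^2]}{r^2}.
\]
By Theorem~\ref{thm:main}, its advantage over the best separate scheme is $\Theta(\Gamma(B))$ blocks. This is unbounded, but always $o(B^{1/3})$.

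\subsection{Blockwise and Ergodic Coded Caching}
Blockwise coded caching serves each pair $(k,S)$ at a mean rate $r'<r$, because every block is limited by its weakest scheduled receiver. Thus $\E N_{k,S}(b)\leq r'b$, and $L-B/2$ is linear in $B$. Ergodic coded caching has the full rate but decodes only at the end, so $L-B/2$ is again linear in $B$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Scheme & Architecture & File rate & $L-B/2$\\ \hline\hline
Blockwise coded caching \cite{SWYE} & separate & below $R_t$ & $\Theta(B)$\\ \hline
Ergodic coded caching \cite{SWYE} & separate & $R_t$ & $\Theta(B)$\\ \hline
Deep-fade coded caching & separate & $R_t$ & $\Theta(\Gamma(B))$\\ \hline
State-adaptive coded caching \cite{SWYE} & joint & $R_t$ & $\Theta(1)$\\ \hline
\end{tabular}
\caption{Excess delay in blocks. No separate scheme improves on the order in the third row.}
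\label{tab}
\end{table}

\section{Rayleigh Fading Channels}
For Rayleigh fading, $d=K-t$. The order of the gain from joint coding thus depends only on the number of receivers that do not cache a given bit. For $K-t=1,2,3,4$, it is
\[
\log B,\qquad B^{1/5},\qquad B^{1/4},\qquad B^{3/11},
\]
respectively, and the exponent increases to $1/3$ as $K-t$ grows. In the three-user example of \cite{SWYE}, joint coding saves $\Theta(B^{1/5})$ blocks at $t=1$ and $\Theta(\log B)$ blocks at $t=2$.

For $t=K-1$ there is a single message, wanted by all receivers, and Definition~\ref{def:sep} describes ordinary multicasting without caches. Theorem~\ref{thm:main} then says that a common message of $B$ times the ergodic capacity can be sent to $K\geq2$ receivers with a least mean delay per bit of $B/2+\Theta(\log B)$ blocks. If each receiver combines $a\geq2$ independently fading antennas, the gains are Gamma with shape $a$, and the excess becomes $\Theta(B^{(a-1)/(3a-1)})$. Receive diversity therefore raises the order of the excess delay, because it removes the deep fades in which decoding can be postponed cheaply.

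\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{NMA} N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.
\bibitem{DGPK} A. Destounis, A. Ghorbel, G. S. Paschos, and M. Kobayashi, ``Adaptive coded caching for fair delivery over fading channels,'' arXiv:1802.02895.
\bibitem{SWYE} S. Saeedi Bidokhti, M. Wigger, A. Yener, and A. El Gamal, ``State-adaptive coded caching for symmetric broadcast channels,'' arXiv:1802.00319.
\bibitem{Tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{DFK} E. Drinea, C. Fragouli, and L. Keller, ``Delay with network coding and feedback,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{SSM} J. K. Sundararajan, P. Sadeghi, and M. M\'edard, ``A feedback-based adaptive broadcast coding scheme for reducing in-order delivery delay,'' in \emph{Proc. NetCod}, 2009.
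\bibitem{GE} P. K. Gopala and H. El Gamal, ``On the throughput-delay tradeoff in cellular multicast,'' arXiv:cs/0506020.
\bibitem{GGT} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Multiuser broadcast erasure channel with feedback: Capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{Tian} C. Tian, ``Latent capacity region: A case study on symmetric broadcast with common messages,'' arXiv:1103.4784.
\bibitem{SLC} A. Salimi, T. Liu, and S. Cui, ``Generalized cut-set bounds for broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, 1962.
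\bibitem{Lorden} G. Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, 1970.
\end{thebibliography}

\end{document}
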